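# Hypergraph Resolvents from a One-Step Inequality for Heat Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The potentials that define hypergraph Laplacians are neither smooth nor Lipschitz, which complicates the analysis of iterative methods. Ameranis, Chen, DePavia, Orecchia and Tani showed that their resolvents can nevertheless be approximated by simulating a heat diffusion. In this paper, we give a simpler proof of their theorem. It rests on one inequality for a *single heat step*, which takes three lines to prove and needs no estimate on the size of subgradients.

The same inequality gives their results on general squared norms and on the convergence of the discrete-time diffusion. It also permits a longer step, with which the iteration bound $O(1/((\lambda_G+\lambda)\epsilon^2))$ holds uniformly in the resolvent parameter $\lambda$.

## 1 Introduction

Heat diffusion is a basic primitive of spectral graph algorithms. Personalized PageRank vectors and electrical voltages can both be approximated by repeatedly injecting charge at a seed and letting it spread along the edges. The graph Laplacian is linear, so the analysis amounts to summing a geometric series, whose ratio is governed by the spectral gap.

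**From linear to non-linear Laplacians.** The Laplacian of a hypergraph is the subdifferential of a non-smooth potential, and no such series is available. Ameranis, Chen, DePavia, Orecchia and Tani [1, Theorem 6.2] proved that alternating charge and diffusion still works, provided the iterates are averaged. Their proof starts from the regret bound of optimistic mirror descent, which leaves an error term involving the norms of the subgradients. They bound this term through Fenchel duality and Euler's identity for squared norms, and then absorb it by rescaling the output.

**This paper.** We analyze the same algorithm in such a way that the error term never arises. To compare an iterate with a point $y$, we apply the subgradient inequality at a translate of $y$, displaced by the reverse of the step just taken. Convexity then supplies exactly the term that completes a square. Section 3 lists the parts of the earlier proof that this removes.

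**Other related work on resolvents and subgradient methods.** Four of the authors of [1] apply hypergraph PageRank to semi-supervised learning in [2]. Our comparisons and theorem numbers refer to [1]. Yoshida [10] computes resolvents in almost-linear time with no dependence on the spectral gap. His algorithm uses convex-flow solvers and is specific to the standard cut potential.

Several of our ingredients have precedents. Moving the comparison point along a subgradient goes back to the hyperplane analysis of normalized subgradient methods by Shor [9] and Nesterov [7]; see Grimmer [5, Section 3.2]. The limiting case of our inequality, with a full step and a minimizer as comparison point, appears in Goujaud, Taylor and Dieuleveut [4, Theorem 2.1]. We read the iteration as forward–backward splitting, as in Duchi and Singer [3]. Nesterov and Rodomanov [8, Theorem 2.5] obtain the same kind of relative-error rate for non-negative objectives, working from a bound on subgradient norms.

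## 2 Background: norm-based hypergraph potentials

Let $G=(V,E,w)$ be a connected hypergraph with positive weights and at least two vertices. Let $D$ be the diagonal matrix of the degrees $\deg(i)=\sum_{h\ni i}w_h$. As in [1], each hyperedge $h$ carries a norm $\|\cdot\|_h$ on $\mathbb R^h$, normalized so that $\|\cdot\|_h\le\|\cdot\|_2$. The potential, the Laplacian and the spectral gap are

$$
\mathcal U(x)=\frac12\sum_{h\in E}w_h\min_{a\in\mathbb R}\|x_h-a\mathbf 1_h\|_h^2,\qquad
\mathcal L(x)=\partial\,\mathcal U(x),\qquad
\lambda_G=\min_{0\ne x\perp_D\mathbf 1}\frac{\mathcal U(x)}{\frac12\|x\|_D^2}.
$$

Very little of this structure will matter.

**Definition 2.1.** Let $R$ be a positive-definite matrix. A function $F:\mathbb R^n\to\mathbb R_{\ge0}$ is an *$R$-potential* if it is convex and satisfies

$$
F(ax)=a^2F(x)\quad\text{and}\quad F(x)\le\tfrac12\|x\|_R^2\qquad\text{for all }x\in\mathbb R^n,\ a\ge0 .
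$$

We use three facts about hypergraphs: $\mathcal U$ is a $D$-potential, it is invariant under adding multiples of $\mathbf 1$, and $\lambda_G>0$. They are checked in Section A.

## 3 Our contributions

We give new proofs of the following results of [1]:

- in Section 4, we state the *one-step inequality* and deduce the convergence of the discrete-time heat diffusion [1, Theorem 5.3];
- in Section 5, we obtain the main theorem on *hypergraph resolvents* [1, Theorem 6.2], and we give a step size for which its bound is uniform in $\lambda$;
- in Section 6, we state the underlying optimization guarantee, which contains the theorem on *non-differentiable squared norms* [1, Theorem 7.2].

Like the proof in [1], ours telescopes squared distances, averages the iterates, and solves for the constant component exactly. It does without:

- the proof that the regularized potential is a squared norm [1, Lemma 7.1];
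- the subdifferential calculus of squared norms, including Euler's identity;
- the bound on subgradient norms by Fenchel duality [1, Section E.4];
- the identity equating the energy of the minimizer with $|\mathrm{OPT}|$.

The final rescaling also stops being part of the mechanism. We show that the plain average is already accurate, and then check that rescaling does little harm.

**Paper organization.** Notation is collected in Section A of the Supplementary Material, and the proofs are in Section B. They use no results from the cited papers.

## 4 One step of heat diffusion

A heat step of length $\tau$ maps $x$ to $x-\tau D^{-1}z$, where $z\in\mathcal L(x)$. The discrete-time diffusion of [1] takes $\tau=1$ and the subgradient of least $D^{-1}$-norm. Our statements hold for every choice of subgradient.

**Lemma 4.1 (One-step inequality).** *Let $F$ be an $R$-potential, let $\tau\in(0,1)$, and let $x'=x-\tau R^{-1}z$ with $z\in\partial F(x)$. Then, for every $y$,*

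$$
F(x)\le\frac{F(y)}{1-\tau}+\frac{\|x-y\|_R^2-\|x'-y\|_R^2}{2\tau}.
$$

An implicit Euler step satisfies a well-known inequality of this shape, with $F(x')$ on the left and $F(y)$ on the right [6]. For an explicit step, the only loss is the factor $1/(1-\tau)$. This factor multiplies the value at the comparison point, so it does not depend on the trajectory.

Taking $y$ constant gives the mixing bound. Let $\pi(x)$ be the $D$-orthogonal projection of $x$ onto the multiples of $\mathbf 1$.

**Corollary 4.2.** *If $x_{t+1}=x_t-D^{-1}z_t$ with $z_t\in\mathcal L(x_t)$ for all $t\ge0$, then*

$$
\|x_{t+1}-\pi(x_0)\|_D^2\le\|x_t-\pi(x_0)\|_D^2-2\,\mathcal U(x_t)\le(1-\lambda_G)\|x_t-\pi(x_0)\|_D^2 .
$$

## 5 Computing hypergraph resolvents

Given $\lambda\ge0$ and a seed $s\in\mathbb R^V$, the resolvent problem is

$$
\mathrm{OPT}=\min_{x\in\mathbb R^V}f_s(x),\qquad f_s(x)=Q(x)-\langle s,x\rangle,\qquad Q(x)=\mathcal U(x)+\frac\lambda2\|x\|_D^2. \tag{1}
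$$

For $\lambda>0$, its solution is a rescaled Personalized PageRank vector. For $\lambda=0$, it is a Laplacian system, and we assume $s\perp\mathbf 1$, since otherwise $f_s$ is unbounded below. Note that $\mathrm{OPT}\le f_s(0)=0$. A vector $x$ is a *multiplicative $\epsilon$-approximation* if $f_s(x)-\mathrm{OPT}\le\epsilon|\mathrm{OPT}|$.

The following is the algorithm of [1], with its step size exposed as a parameter.

> **Algorithm 1.** Input: a subgradient oracle for $Q$, a seed $s$, a positive-definite matrix $R$, a step size $\eta$, $T\in\mathbb N$ and $\epsilon\in(0,1)$.
>
> 1. Set $x_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - $\hat x_t=x_t+\eta R^{-1}s$;
>    - $x_{t+1}=\hat x_t-\eta R^{-1}\zeta_t$, for any $\zeta_t\in\partial Q(\hat x_t)$.
> 3. Set $\bar x=\frac1T\sum_{t<T}\hat x_t$ and return $x^{\rm out}=(1-\epsilon/2)\bar x$.

As in [1, Section E.3], the constant component of the solution is computed directly. It is

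$$
m=\frac{\langle s,\mathbf 1\rangle}{\lambda\|\mathbf 1\|_D^2}\,\mathbf 1\quad\text{if }\lambda>0,\qquad m=0\quad\text{if }\lambda=0 .
$$

**Theorem 5.1.** *Let $G$ be a connected hypergraph, $\lambda\ge0$ and $\epsilon\in(0,1)$. Run Algorithm 1 with $R=D$, seed $s-\lambda Dm$, and either*

$$
\text{(a)}\quad\eta=\frac{\epsilon}{2(1+\lambda)},\quad T\ge\frac{12(1+\lambda)}{(\lambda_G+\lambda)\epsilon^2},
\qquad\text{or}\qquad
\text{(b)}\quad\eta=\frac{\epsilon}{2+\epsilon\lambda},\quad T\ge\frac{12}{(\lambda_G+\lambda)\epsilon^2}.
$$

*Then $m+x^{\rm out}$ is a multiplicative $\epsilon$-approximation for Problem (1). An iteration costs one step of the discrete-time heat diffusion and $O(|V|)$ further arithmetic operations.*

Part (a) uses the step size of [1] and matches, up to an absolute constant, the bound that their proof gives. Their Theorem 6.2 is stated without the factor $1+\lambda$, which makes no difference for bounded $\lambda$. For unbounded $\lambda$, the factor cannot simply be dropped with that step size, as a two-vertex example in Section B.2 shows. Part (b) attains the stated bound, rounded up to an integer, for every $\lambda$.

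## 6 Minimizing non-smooth quadratic potentials

Theorem 5.1 is an instance of a statement that does not mention hypergraphs.

**Theorem 6.1.** *Let $F$ be an $R$-potential, let $\lambda\ge0$, and put $Q=F+\frac\lambda2\|\cdot\|_R^2$ and $f=Q-\langle s,\cdot\rangle$. Suppose that $f$ attains its minimum $\mathrm{OPT}$ at a point $x^*$ with $Q(x^*)\ge\frac\mu2\|x^*\|_R^2$, where $\mu>0$. Let $\epsilon\in(0,1)$ and*

$$
0<\tau\le\frac\epsilon2,\qquad\eta=\frac{\tau}{1+\tau\lambda},\qquad T\ge\frac{6}{\mu\tau\epsilon}.
$$

*Then the output of Algorithm 1 satisfies $f(x^{\rm out})-\mathrm{OPT}\le\epsilon|\mathrm{OPT}|$.*

To recover [1, Theorem 7.2], let $F$ be half a squared norm with $\frac\ell2\|x\|_R^2\le F(x)\le\frac u2\|x\|_R^2$, where $\ell>0$. Then $F$ is a $uR$-potential, and a minimizer exists by coercivity. Apply Theorem 6.1 with the matrix $uR$, $\lambda=0$, $\mu=\ell/u$ and $\tau=\epsilon/2$. The iterates are those of [1], which uses the matrix $R$ and the step $\epsilon/(2u)$, and $T\ge12u/(\ell\epsilon^2)$ iterations suffice. The proof in [1] has the constant $4$ in place of $12$.

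## References

[1] K. Ameranis, A. Chen, A. F. DePavia, L. Orecchia and E. Tani. Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians. arXiv:2307.11042, 2023.

[2] K. Ameranis, A. F. DePavia, L. Orecchia and E. Tani. Fast algorithms for hypergraph PageRank with applications to semi-supervised learning. In *ICML*, PMLR 235:1306–1330, 2024.

[3] J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *Journal of Machine Learning Research*, 10:2899–2934, 2009.

[4] B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

[5] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. arXiv:1712.04104, 2017.

[6] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2):403–419, 1991.

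[7] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] Y. Nesterov and A. Rodomanov. Gradient methods for stochastic optimization in relative scale. arXiv:2301.08352, 2023.

[9] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[10] Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

# Supplementary Material

## A Notation and elementary facts

We write $\langle x,y\rangle$ for the standard inner product, $\langle x,y\rangle_R=\langle x,Ry\rangle$ and $\|x\|_R^2=\langle x,x\rangle_R$. The symbols $\perp$ and $\perp_R$ denote the corresponding orthogonality relations, and $x_h$ is the restriction of $x$ to $h$. By definition, $z\in\partial F(x)$ means that $F(x)\le F(y)+\langle z,x-y\rangle$ for all $y$.

**The hypergraph potential.** The function $x\mapsto\min_a\|x_h-a\mathbf 1_h\|_h$ is the distance from $x_h$ to a subspace. It is therefore non-negative, convex, positively homogeneous and invariant under adding multiples of $\mathbf 1$. Hence $\mathcal U$ is convex, homogeneous of degree two, and has the same invariance. Choosing $a=0$ gives

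$$
\mathcal U(x)\le\tfrac12\sum_hw_h\|x_h\|_2^2=\tfrac12\|x\|_D^2,
$$

so $\mathcal U$ is a $D$-potential. If $\mathcal U(x)=0$, then $x$ is constant on each hyperedge, and by connectivity on $V$. The continuous function $\mathcal U$ is thus positive on the compact set $\{x\perp_D\mathbf 1:\|x\|_D=1\}$, which gives $\lambda_G>0$.

## B Deferred proofs

### B.1 Proofs for Section 4

**Proof of Lemma 4.1.** Put $g=R^{-1}z$, so that $x=x'+\tau g$. Then

$$
\begin{aligned}
F(x)&\le F(y+\tau g)+\langle g,x'-y\rangle_R&&\text{(subgradient inequality)}\\
&\le(1-\tau)F\Big(\frac y{1-\tau}\Big)+\tau F(g)+\langle g,x'-y\rangle_R&&\text{(convexity)}\\
&\le\frac{F(y)}{1-\tau}+\frac\tau2\|g\|_R^2+\langle g,x'-y\rangle_R&&\text{(Definition 2.1).}
\end{aligned}
$$

Since $x-y=(x'-y)+\tau g$, the last two terms sum to $\big(\|x-y\|_R^2-\|x'-y\|_R^2\big)/(2\tau)$. ∎

**Proof of Corollary 4.2.** Apply Lemma 4.1 to $x_t$ and $z_t$ with $y=\pi(x_0)$, so that $\mathcal U(y)=0$. Letting $\tau\uparrow1$ gives the first inequality. Since $\mathcal U$ is constant in the direction $\mathbf 1$, every $z_t$ is orthogonal to $\mathbf 1$. Hence $x_t-y\perp_D\mathbf 1$, and $2\,\mathcal U(x_t)=2\,\mathcal U(x_t-y)\ge\lambda_G\|x_t-y\|_D^2$. ∎

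### B.2 Proofs for Section 5

**Proof of Theorem 5.1.** The seed $s'=s-\lambda Dm$ is orthogonal to $\mathbf 1$, so replacing $x$ by $x-\pi(x)$ does not increase $f_{s'}$. On the subspace $x\perp_D\mathbf 1$ we have $Q(x)\ge\frac\mu2\|x\|_D^2$ with $\mu=\lambda_G+\lambda>0$. Thus $f_{s'}$ is coercive on that subspace and has a global minimizer in it.

We apply Theorem 6.1 to $f_{s'}$ with $F=\mathcal U$ and $\tau=\eta/(1-\eta\lambda)$. In case (a), $\frac{\epsilon}{2(1+\lambda)}\le\tau\le\frac\epsilon2$. In case (b), $\tau=\frac\epsilon2$. In both cases $T\ge6/(\mu\tau\epsilon)$, so $x^{\rm out}$ has error at most $\epsilon|\min f_{s'}|$ for $f_{s'}$.

Expanding the square gives

$$
f_s(m+x)=f_{s'}(x)-\frac\lambda2\|m\|_D^2\qquad\text{for all }x.
$$

Hence $m+x^{\rm out}$ has the same error for $f_s$. Moreover $\mathrm{OPT}\le\min f_{s'}\le0$, so this error is at most $\epsilon|\mathrm{OPT}|$.

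Finally, let $H_t=\hat x_t-D^{-1}z_t$ be the result of one diffusion step from $\hat x_t$. With $\zeta_t=z_t+\lambda D\hat x_t$, the second update reads $x_{t+1}=(1-\eta-\eta\lambda)\hat x_t+\eta H_t$. Apart from computing $H_t$, an iteration therefore takes $O(|V|)$ operations. ∎

**The step size in (a) for large $\lambda$.** Take a single edge of weight $1$ with the Euclidean norm, and let $s=(1,-1)$. Then $\lambda_G=1$ and the minimizer is $x^*=s/(1+\lambda)$. The step in (a) gives $\hat x_t=\big(1-(1-\epsilon/2)^{t+1}\big)x^*$. Hence $x^{\rm out}=cx^*$ with $0\le c\le\epsilon T/2$, and its relative error is $(1-c)^2$. For $\epsilon\le1/4$, an $\epsilon$-approximation requires $c\ge1/2$, and so $T\ge1/\epsilon$ for every $\lambda$. On the other hand, $1/((\lambda_G+\lambda)\epsilon^2)<1$ when $\lambda=\epsilon^{-2}$.

### B.3 Proofs for Section 6

**Proof of Theorem 6.1.** Write $f=F+q$, where $q(x)=\frac\lambda2\|x\|_R^2-\langle s,x\rangle$. Each $\zeta_t$ has the form $z_t+\lambda R\hat x_t$ with $z_t\in\partial F(\hat x_t)$. Put $v_t=(1+\tau\lambda)x_t$. Multiplying the two updates of Algorithm 1 by $1+\tau\lambda$ gives

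$$
v_t=\hat x_t+\tau p_t,\qquad v_{t+1}=\hat x_t-\tau R^{-1}z_t,
$$

where $p_t=\lambda\hat x_t-R^{-1}s$ is the gradient of $q$ at $\hat x_t$ in the $R$-inner product. For any $y$, convexity of $q$ and Lemma 4.1 give, respectively,

$$
\begin{aligned}
q(\hat x_t)&\le q(y)+\langle p_t,\hat x_t-y\rangle_R\le q(y)+\frac{\|v_t-y\|_R^2-\|\hat x_t-y\|_R^2}{2\tau},\\
F(\hat x_t)&\le\frac{F(y)}{1-\tau}+\frac{\|\hat x_t-y\|_R^2-\|v_{t+1}-y\|_R^2}{2\tau}.
\end{aligned}
$$

Add these and average over $t$. The distances telescope, $v_0=0$, and $f$ is convex, so

$$
f(\bar x)\le\frac{Q(y)}{1-\tau}-\langle s,y\rangle+\frac{\|y\|_R^2}{2\tau T}. \tag{2}
$$

Take $y=\rho x^*$ with $\rho=1-2\epsilon/3$. The last term of (2) is at most $Q(y)/(\mu\tau T)\le\frac\epsilon6Q(y)$. Also,

$$
\frac1\rho-\frac1{1-\tau}=\frac{1-\tau-\rho}{\rho(1-\tau)}\ge\frac\epsilon6 .
$$

Since $\mathrm{OPT}\le f(0)=0$, it follows that

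$$
f(\bar x)\le\frac{Q(\rho x^*)}\rho-\langle s,\rho x^*\rangle=\rho f(x^*)=\mathrm{OPT}+\frac{2\epsilon}3|\mathrm{OPT}|. \tag{3}
$$

So $\bar x$ is already a multiplicative $\epsilon$-approximation. To account for the rescaling in Step 3, put $\delta=\epsilon/2$. Expanding both sides by $f(ax)=a^2Q(x)-a\langle s,x\rangle$ verifies that

$$
f\big((1-\delta)\bar x\big)-f(\bar x)=-\frac\delta{2-\delta}\,f\big((2-\delta)\bar x\big).
$$

Because $f\ge\mathrm{OPT}$ everywhere, the right-hand side is at most $\frac{\epsilon}{4-\epsilon}|\mathrm{OPT}|\le\frac\epsilon3|\mathrm{OPT}|$. Adding this to (3) gives $f(x^{\rm out})\le\mathrm{OPT}+\epsilon|\mathrm{OPT}|$. ∎
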